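# Using Hidden Bits and Simplex Constraints to Achieve Linear Fractional Distance

Claude

*Autonomous unpublished manuscript*

***Abstract*—The fractional distance of a linear programming (LP) decoder is the least $l_1$ distance from a codeword to another vertex of its polytope. It depends on the factor graph chosen for the code. This paper asks whether any factor graph of polynomial size can give a code of positive rate a fractional distance linear in the block length $n$.**

**With small local codes the answer is no. Every Tanner graph of a binary code of fixed rate $R\in(0,1)$ has fractional distance at most $(\ln(1/R)+o(1))\,n/\ln n$, however many redundant checks and hidden bits it has. The fractional distance remains $o(n)$ when arbitrary linear local codes with $o(\log\log n)$ codewords are allowed.**

**With larger local codes the answer is yes. For every fixed rate, an infinite family of binary codes is constructed whose relative fractional distance is within any prescribed $\epsilon>0$ of the Zyablov bound. The factor graphs have polynomial size, use hidden bits, and have simplex codes of dimension $O(\log n)$ as constraints. The proof combines Kazhdan's property (T) with the translation symmetry of the code.**

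***Index Terms*—Expander codes, factor graphs, fractional distance, LP decoding, property (T), pseudocodewords, Zyablov bound.**

## I. Introduction

Feldman, Wainwright, and Karger [1] introduced the *fractional distance* $d_{\mathrm{frac}}$ as the analog of minimum distance for LP decoding. They showed that the decoder corrects any pattern of fewer than $d_{\mathrm{frac}}/2$ errors, and that suitable low-density parity-check (LDPC) codes of logarithmic girth have $d_{\mathrm{frac}}=n^{\Omega(1)}$. Linear growth had been conjectured to be attainable [2], but Koetter and Vontobel [3] ruled it out for regular graphs.

A code has many factor graphs, however. One may add redundant checks, introduce hidden bits that are never transmitted [4], or replace parity checks by other local codes [5]. It is remarked in [1, Sec. VI-C] that a different realization of a code might have a better fractional distance. In the extreme case, a single constraint containing the whole code gives the true distance, at exponential cost. We ask what happens in between: *does some code of positive rate have a polynomial-size factor graph with linear fractional distance?*

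We first show that the familiar kinds of factor graph all fail, for every code of fixed positive rate. Parity checks give at most $O(n/\log n)$, whatever their number and degree, and with or without hidden bits. Linear growth requires a local code, other than a parity check, with $\Omega(\log\log n)$ codewords. A graph with $O(n)$ local codes of bounded size gives at most $n^{1-\Omega(1)}$.

Our main result is that the answer is nevertheless yes. For fixed $R\in(0,1)$ and $\epsilon>0$, we construct an infinite family of codes of rate at least $R$, with polynomial-size factor graphs, such that

$$d_{\mathrm{frac}}\ge(\delta_Z(R)-\epsilon)\,n,\qquad \delta_Z(R)=\max_{R<r<1}\Big(1-\frac Rr\Big)H_2^{-1}(1-r).$$

Here $H_2$ is the binary entropy function and $\delta_Z$ is the Zyablov bound. The graphs use hidden bits and simplex constraints. The degree of the polynomial depends on $R$ and $\epsilon$, and is large.

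### A. Relation to Error Correction

LP decoders are known to correct a constant fraction of errors on expander-based codes [6], [7]. Linear fractional distance is a stronger property (see also [8, Sec. 8]). Error correction asks that no small set of coordinates carry half the weight of a pseudocodeword, and this can hold even when the total weight is $o(n)$. Indeed, by Theorem 4, bounded-degree graphs such as those of [6], [7] always have nonzero vertices of weight $n^{1-\Omega(1)}$.

In our polytopes, every other vertex is at linear distance from each codeword. One consequence is that, when the fraction of errors is below $(\delta_Z(R)-\epsilon)/2$ by a constant, the LP need only be solved to an additive error proportional to $n$. Rounding then recovers every bit (Proposition 1).

### B. Previous Results

The upper bound of [3] concerns regular LDPC graphs. Zumbrägel, Skachek, and Flanagan [9] bound pseudoweights over all parity-check matrices of a code in terms of its dual distance. This is effective for random codes, but not for codes with short checks. Burshtein and Goldenberg [10] give fast algorithms for bounding $d_{\mathrm{frac}}$. The best lower bound at positive rate and polynomial size that we can extract from published work is $n^{1-o(1)}$, obtained from the locally correctable codes of [11] (see Section III-B). Jeronimo, Srivastava, and Tulsiani [12] prove distance properties of *semidefinite* relaxations of expander codes, for solutions that satisfy a decorrelation condition.

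Our upper bounds use the sampling argument of Katz and Trevisan [13], a variant of the canonical completion of [3], and an analog of the power transform that Deza and Maehara [14] applied to finite metrics.

The codes in our construction are the concatenated expander codes of Roth and Skachek [15] and Barg and Zémor [16]. We place them on Cayley graphs, as in [17], using the property (T) method of Margulis [18]. What is new is the factor graph. We analyze it with local certificates in the style of Sherali and Adams [19]. Such certificates cannot establish expansion in general [20]. Here they can, by an identity of Ozawa [21] together with the sampling of squares, a device also used by O'Donnell and Schramm [22]. Our hidden bits come from random folding, as in the sum-check protocol [23], and the passage through one scale at a time resembles the argument of Kumar and Mon [24].

### C. Outline

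Section II gives definitions, and Section III proves the upper bounds. Section IV states the main theorem and describes the codes. Section V develops the certificates, and Section VI turns them into a factor graph. Section VII lists open questions.

## II. Background

### A. Factor Graphs and Their Polytopes

A *factor graph* has binary variable nodes and constraint nodes. The variable nodes $1,\dots,n$ are *visible*, and the others are *hidden*. Each constraint node $j$ has a neighborhood $N(j)$ of variable nodes and a linear *local code* $\mathcal C_j\subseteq\mathbb F_2^{N(j)}$. An assignment to all variable nodes is *valid* if it satisfies every constraint. The graph *realizes* the code $\mathcal C\subseteq\mathbb F_2^n$ formed by the visible parts of the valid assignments. We assume $\mathcal C\ne\{0\}$.

In a *Tanner graph*, every local code is a single parity check. Trellis-based realizations also fit our definition, with one hidden node for each nonzero linear functional of each state.

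The polytope $Q$ consists of pairs $(f,\omega)$. Here $f$ gives each variable node $u$ a value $f_u\in[0,1]$, and each $\omega_j$ is a probability distribution on $\mathcal C_j$ with mean $(f_u)_{u\in N(j)}$. Let $\overline Q$ be the projection of $Q$ onto $(f_1,\dots,f_n)$. The LP decoder minimizes a linear cost over $\overline Q$. For a Tanner graph without hidden nodes, this is the decoder of [1]. The *size* of a factor graph is the number of variable nodes plus $\sum_j|N(j)||\mathcal C_j|$.

For a parity check $j$, it is known [1, Theorem 4] that a suitable $\omega_j$ exists if and only if

$$\sum_{u\in S}f_u-\sum_{u\in N(j)\setminus S}f_u\le|S|-1\qquad\text{for all } S\subseteq N(j)\text{ of odd size}.\tag{1}$$

### B. Fractional Distance

Following [1], let $d_{\mathrm{frac}}$ be the least weight $\sum_{i=1}^nf_i$ of a nonzero vertex of $\overline Q$. The *max-fractional distance* is

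$$d^{\max}_{\mathrm{frac}}=\min_{f\in\overline Q,\ f\ne0}\frac{\sum_if_i}{\max_if_i}.$$

An inequality $\sum_if_i\ge d f_{i'}$ holds on $\overline Q$ as soon as it holds at the vertices. So this minimum is attained at a vertex, and $d_{\mathrm{frac}}\le d^{\max}_{\mathrm{frac}}$.

Adding a valid assignment to all local codewords maps $Q$ onto itself. Hence for every codeword $c$, the coordinatewise map $f\mapsto|f-c|$ preserves $\overline Q$, and both distances are the same when measured from any codeword.

*Proposition 1:* Suppose that $c\in\mathcal C$ is sent and $e$ bits are flipped. Give $f_i$ cost $+1$ if the $i$th received bit is 0, and cost $-1$ otherwise. Then for all $f\in\overline Q$,

$$\mathrm{cost}(f)-\mathrm{cost}(c)\ge(d^{\max}_{\mathrm{frac}}-2e)\max_i|f_i-c_i|.$$

*Proof:* Let $f'=|f-c|\in\overline Q$. The left side equals $\sum_if'_i$ minus twice the sum of $f'_i$ over the flipped positions. □

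In particular, if $2e<d_{\mathrm{frac}}$, then every feasible point whose cost exceeds the optimum by less than $d_{\mathrm{frac}}/2-e$ rounds to $c$.

Throughout, $\log$ has base 2, and $\mathcal C^*$ is the space of linear functionals $\mathcal C\to\mathbb F_2$. Inside a real-valued expression, a functional is read as a function with values 0 and 1.

## III. Limits of Small Local Codes

### A. Pseudocodewords From Subadditive Functions

Given a factor graph realizing $\mathcal C$, choose a linear map that extends each codeword to a valid assignment. The value of node $u$ is then a functional $a_u\in\mathcal C^*$, which we call its *label*. Let $V_j$ be the span of the labels in $N(j)$. The map $x\mapsto(a_u(x))_{u\in N(j)}$ sends $\mathcal C$ into $\mathcal C_j$ and takes $|V_j|$ values. Thus $|V_j|\le|\mathcal C_j|$.

For $M\ge4$, call the graph *$M$-bounded* if each local code is a parity check or has at most $M$ codewords. Set

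$$\alpha=\log\frac{M}{M-2},\qquad\text{so that}\quad \frac2M\le\alpha\le1.$$

*Lemma 2:* Suppose that the graph is $M$-bounded. Let $\psi:\mathcal C^*\to[0,\infty)$ satisfy $\psi(0)=0$, and $\psi(a+b)\le\psi(a)+\psi(b)$ whenever $a$ and $b$ lie in a common $V_j$. Then for small $\tau>0$, the values $f_u=\tau\psi(a_u)^\alpha$ extend to a point of $Q$.

*Proof:* Let $\phi=\psi^\alpha$, which is also subadditive on each $V_j$. At a parity check the labels sum to zero, so (1) holds for $|S|=1$. The other inequalities in (1) hold when $\tau$ is small.

Now consider any other constraint, and let $V=V_j$. Since $\phi(0)=0$, Fourier inversion on $V$ gives

$$\phi(a)=\sum_{x\in V^*\setminus\{0\}}c_x\,a(x),\qquad c_x=\frac2{|V|}\Big(\sum_{a\in V:\,a(x)=1}\phi(a)-\sum_{a\in V:\,a(x)=0}\phi(a)\Big).$$

We claim that $c_x\ge0$. Choose $b\in V$ with $b(x)=1$ and $\psi(b)$ as small as possible. If $a(x)=0$, then $\psi(a+b)\ge\psi(b)$ and $\psi(a)\le\psi(a+b)+\psi(b)$. By concavity of the $\alpha$th power,

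$$\phi(a)-\phi(a+b)\le(2^\alpha-1)\phi(b)=\frac{\phi(b)}{M/2-1}.$$

There are at most $M/2-1$ nonzero $a\in V$ with $a(x)=0$. Summing over them proves the claim.

Each $x\in V^*$ is evaluation at some codeword, so $(a_u(x))_{u\in N(j)}$ belongs to $\mathcal C_j$. Give this local codeword probability $\tau c_x$, and give the remaining probability to the zero word. □

### B. Any Number of Constraints

*Theorem 3:* Fix $R\in(0,1)$. Every $M$-bounded factor graph of a code of length $n$ and rate at least $R$ satisfies

$$d_{\mathrm{frac}}\le d^{\max}_{\mathrm{frac}}\le n\left(\frac{\ln(1/R)+o(1)}{\ln n}\right)^{\alpha},$$

where the $o(1)$ term depends only on $R$ and $n$. For Tanner graphs one may take $\alpha=1$. The bound is $o(n)$ whenever $M=o(\log\log n)$.

*Proof:* Fix $p\in(0,R)$, and let $T$ contain each visible node independently with probability $p$. An information set has at least $Rn$ linearly independent labels, and at most $|T|$ of them lie in the span of the labels of $T$. So some visible node $i$ has $a_i$ in this span with probability at most $p/R$.

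Call a set of visible nodes a *recovery set* for $i$ if its labels sum to $a_i$. Take a maximal family of disjoint recovery sets of size at most

$$r=\Big\lfloor\frac{\ln n-3\ln\ln n}{\ln(1/p)}\Big\rfloor,$$

and suppose that it has $t$ members. The probability that $T$ contains none of them is at most $\exp(-tp^r)$, and at least $1-p/R$. Hence $t=O(p^{-r})$, and the union $U$ of the family has size $O(n/\ln^2n)$.

Give each node of $U$ price 1, and every other visible node price $1/r$. Let $\psi(a)$ be the least total price of a set of visible nodes whose labels sum to $a$. Taking symmetric differences shows that $\psi$ is subadditive. Every recovery set meets $U$ or has more than $r$ elements, so $\psi(a_i)\ge1$. On the other hand,

$$\frac1n\sum_{u=1}^n\psi(a_u)\le\frac{|U|}n+\frac1r=\frac{\ln(1/p)+o(1)}{\ln n}.$$

Apply Lemma 2 and Jensen's inequality, and let $p$ approach $R$. □

For Tanner graphs, this bound cannot be improved to $n^{1-\Omega(1)}$. Suppose that every bit has $t$ disjoint recovery sets. A Tanner graph without hidden nodes that contains the corresponding checks has $d^{\max}_{\mathrm{frac}}\ge t$. Each nonzero vertex of its polytope has some $f_i=1$ or meets (1) with equality for some $|S|\ge3$. It therefore has a coordinate of value at least $2/3$, and so $d_{\mathrm{frac}}\ge2t/3$. The binary linear codes of [11] have constant rate and are locally correctable from a constant fraction of errors with $n^{o(1)}$ queries. By the standard reduction of [13], they have $t=n^{1-o(1)}$.

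### C. Few Constraints

*Theorem 4:* Suppose that a code of length $n$ and dimension $k$ is realized with $m\ge1$ local codes, each having at most $M$ codewords, where $M\ge4$. Let $\Delta=\lceil2m\log M/k\rceil$. Then

$$d^{\max}_{\mathrm{frac}}\le4nk^{-\epsilon},\qquad\epsilon=\frac1{M\ln(\Delta M)}.$$

*Proof:* While some nonzero functional lies in more than $\Delta$ of the spaces $V_j$, pass to the subcode on which it vanishes, and restrict all labels to that subcode. Each step lowers the dimension of the code by one and $\sum_j\dim V_j$ by more than $\Delta$. This sum is initially at most $m\log M$. So we stop at a subcode $\mathcal C'$ of dimension $k'\ge k/2$.

Join two nonzero functionals on $\mathcal C'$ if they lie in a common restricted $V_j$. The resulting graph has degree at most $\Lambda=\Delta M$. For $i$ in an information set $I$ of $\mathcal C'$, set $\psi_i(0)=0$ and $\psi_i(a)=2^{-\mathrm{dist}(a_i,a)}$ for $a\ne0$, where $2^{-\infty}=0$. On the nonzero elements of a restricted $V_j$, these values are within a factor of two of each other, so $\psi_i$ is subadditive there. Composing with restriction to $\mathcal C'$, we may apply Lemma 2. Since $\psi_i(a_i)=1$, we get

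$$d^{\max}_{\mathrm{frac}}\le\sum_{u=1}^n\psi_i(a_u)^\alpha .$$

Let $l=\lfloor\log_\Lambda\sqrt{k'}\rfloor$. The labels of $I$ are distinct, so at most $\Lambda^l\le\sqrt{k'}$ of them are at distance less than $l$ from a given nonzero $a_u$. Since $2^{-\alpha}=1-2/M\ge1/2$ and $\epsilon<1/5$,

$$\frac1{k'}\sum_{i\in I}\psi_i(a_u)^\alpha\le k'^{-1/2}+(1-2/M)^l\le3k'^{-\epsilon}\le4k^{-\epsilon}.$$

Summing over $u$ completes the proof. □

A long parity check can be replaced by a chain of degree-three checks without changing $\overline Q$, because consistent distributions along a chain can be glued together. So at fixed positive rate, Theorem 4 gives $d_{\mathrm{frac}}\le n^{1-\Omega(1)}$ for every Tanner graph with $O(n)$ edges.

## IV. Codes With Linear Fractional Distance

The rest of the paper proves the following.

*Theorem 5:* Fix $R\in(0,1)$ and $\epsilon>0$. For infinitely many $n$, there is a binary LDPC code of length $n$ and rate at least $R$, together with a factor graph of size $n^{O(1)}$ realizing it, such that

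$$d_{\mathrm{frac}}\ge(\delta_Z(R)-\epsilon)\,n.$$

The factor graph has hidden nodes. Its local codes are simplex codes of dimension $O(\log n)$, up to repeated or identically zero coordinates. The code and the graph can be constructed deterministically in time $n^{O(1)}$. The implied constants depend on $R$ and $\epsilon$.

Let $r$ attain the maximum defining $\delta_Z(R)$. Fix $\sigma\in(0,1/2)$, to be chosen in terms of $R$ and $\epsilon$, small enough that

$$\delta_0=H_2^{-1}(1-r)-\sigma\qquad\text{and}\qquad\delta=1-R/r-2\sigma$$

are positive. From now on, implied constants depend only on $R$ and $\sigma$, and $n$ is sufficiently large.

### A. The Expander

The group $\Gamma=\mathrm{SL}_3(\mathbb Z)$ is generated by the twelve matrices $I\pm E_{ij}$, $i\ne j$, and has property (T) [25]. In the group algebra of $\Gamma$, let $\nu$ be the average of these matrices and the identity, and let $\mu=\nu^2$.

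Ozawa [21] proved the following for every finitely supported symmetric rational probability measure $\mu$ whose support generates a group with property (T). There are a rational $\kappa\in(0,1)$ and finitely many $\xi_i\in\mathbb Q[\Gamma]$ such that

$$(1-\mu)(\kappa-\mu)=\sum_i\xi_i^*\xi_i.\tag{2}$$

Here $*$ is the linear extension of inversion. (His statement has positive rational coefficients on the right. We absorb them by writing each as a sum of four rational squares.) Fix one such identity.

Let $G=\mathrm{SL}_3(\mathbb F_p)$ for a large prime $p$. The group $\Gamma$ acts on $\mathbb R^G$ by $(\gamma u)(v)=u(v\gamma)$. We use the inner product $\langle u,u'\rangle=\mathbb E_{v\in G}\,u(v)u'(v)$, and write $\Pi$ for the projection onto the constants. The operator $\mu$ is positive semidefinite, has norm one, and fixes only the constants. By (2), its other eigenvalues lie in $[0,\kappa]$.

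Choose a constant $t$ such that $\lambda=\kappa^t\le\sigma^2/3$, and let $A=\mu^t$. Then $A$ is the average of $D=13^{2t}$ group elements $\gamma_1,\dots,\gamma_D$, listed with repetition. Form a bipartite multigraph on two copies of $G$, in which edge $(v,j)$ joins the left vertex $v$ to the right vertex $v\gamma_j$. At every vertex, order the edges by $j$.

Also choose $T=O(\log|G|)$ with $\kappa^T<1/|G|$. All matrix entries of $\mu^T$ are then positive, so every element of $G$ is a product of at most $2T$ generators.

### B. The Code

Put a symbol of $\mathbb F_{2^b}$ on each edge, where $b$ is a large constant with $2^b\ge D$. At each left vertex, impose one fixed Reed–Solomon code of distance $\lceil(\delta+\sigma)D\rceil$. At each right vertex, impose one of distance $\lceil\sigma D\rceil$. Counting constraints, the edge words form a space of dimension at least $(R/r)D|G|$ over $\mathbb F_{2^b}$.

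Encode the $bD$ bits at each right vertex $w$ into a *block* $x(w)$ of $n_0=\lfloor bD/r\rfloor$ bits, using one fixed binary linear code of relative distance at least $\delta_0$. Such a code exists for large $b$ by the Gilbert–Varshamov bound. The words $x=(x(w))_{w\in G}$ form our code $\mathcal C$. It has length $n=n_0|G|$ and rate at least $R$. Each defining constraint involves at most $D$ blocks, and each block is in a bounded number of constraints, so $\mathcal C$ is an LDPC code.

The edges are defined by right multiplication, which commutes with left multiplication. Hence

$$x\in\mathcal C,\ g\in G\quad\Longrightarrow\quad(x(gw))_{w\in G}\in\mathcal C.\tag{3}$$

### C. The Hidden Bits

Choose powers of two $K=2^s$ and $q$ with

$$\sqrt{\log n}\le K<2\sqrt{\log n},\qquad\log^4n\le q<2\log^4n.$$

Write out the list of generators $2T$ times, and pad it to a list $g_1,\dots,g_L$, where $L=O(\log n)$ is a multiple of $s$. Every element of $G$ has the form $g_1^{e_1}\cdots g_L^{e_L}$ with $e_l\in\{0,1\}$.

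A *seed* is a vector $\zeta\in\mathbb F_q^{L/s}$. Since $\log q=O(s)$, there are $n^{O(1)}$ seeds. A seed determines multipliers

$$\theta_{(j-1)s+i}=\zeta_j^{2^{i-1}}\qquad(1\le j\le L/s,\ 1\le i\le s).$$

For $x\in\mathcal C$, define words $y_l\in(\mathbb F_q^{n_0})^G$ by

$$y_0=x,\qquad y_l(w)=y_{l-1}(w)+\theta_l\,y_{l-1}(g_lw).\tag{4}$$

A *bit of level $l$* is a functional of $x$ obtained by fixing a seed and applying an $\mathbb F_2$-linear map $\ell:\mathbb F_q\to\mathbb F_2$ to one coordinate of $y_l$. Let $\mathcal H\subseteq\mathcal C^*$ be the set of bits of all levels, so that $|\mathcal H|=n^{O(1)}$. We record three facts.

- Every code bit has level 0, and every nonzero bit of level 0 is a code bit.
- By (4), every bit of level $l\ge1$ is the sum modulo 2 of two bits of level $l-1$.
- Applying one map $\ell$ to all coordinates of $y_l$ gives a codeword of $\mathcal C$. Indeed, the result is a binary linear combination of the translates in (3).

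The words $y_l$ serve the following purpose. A small sample cannot distinguish a very sparse word from zero. But the number of nonzero blocks at most doubles from $y_{l-1}$ to $y_l$, and for most seeds $y_L$ is dense when $x\ne0$. A sparse $x$ would therefore produce a word of intermediate density at some level. Expansion forbids such words, and a small sample can detect them. The next section turns this reasoning into inequalities that an LP can enforce.

## V. Local Certificates

### A. Definitions and Basic Properties

*Definition 6:* A *certificate* for $F:\mathcal C\to\mathbb R$ expresses $F$ as a sum of nonnegative functions on $\mathcal C$. Each term comes with a *support*, a subset of $\mathcal H$ whose values determine that term. We write $F\succeq F'$, or $F'\preceq F$, if $F-F'$ has a certificate with $n^{O(1)}$ terms and supports of size $O(\log n)$.

When a statement has parameters, such as a seed or a vertex, the implied constants are independent of them. The relation $\succeq$ is more demanding than pointwise inequality. In particular, the square of a long sum need not have such a certificate. The following rules are immediate.

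1. An inequality that is true on $\mathcal C$, and whose two sides are determined by $O(\log n)$ bits of $\mathcal H$, holds with $\succeq$.
2. We may add, average, or chain $n^{O(1)}$ inequalities.
3. We may multiply an inequality by a function $F\succeq0$. This enlarges the constants, so we nest this rule only a bounded number of times.

If $0\preceq F\preceq1$ and $0\preceq F'\preceq1$, then $F'(1-F)\succeq0$, which we use in the form

$$F-F'\preceq F(1-F').\tag{5}$$

To keep the number of terms polynomial, we use two-point sampling [26].

*Lemma 7:* For every rational distribution $\pi$ on $G$ and every $m\ge1$, there is a random sequence of $m$ pairwise independent elements, each with law $\pi$, that takes only $O(m^4|G|^2)$ values. These values can be listed in time polynomial in $m$ and the description of $\pi$.

*Proof:* Divide $\mathbb R/\mathbb Z$ into arcs of lengths $\pi(v)$. For independent uniform $X,Y\in[0,1)$, the points $X+jY$, $1\le j\le m$, are uniform and pairwise independent modulo 1. Output the arcs containing them. The output is constant on each cell of an arrangement of $O(m^2|G|)$ rational lines in the unit square. □

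When $\pi$ is uniform, we call this sequence an *$m$-sample*.

### B. Certifying the Weight Gap

*Lemma 8:* Let $u=u_x\in\mathbb R^G$ be such that each coordinate is determined by $O(1)$ code bits of $x$. Then

$$-3\lambda\|u\|^2\preceq\langle u,(A-\Pi)u\rangle\preceq3\lambda\|u\|^2,$$

with certificates supported on code bits.

*Proof:* See the Appendix. □

Let $\beta=\beta(x)$ be the fraction of nonzero blocks of $x$. The next statement is a certified form of the fact that $\beta=0$ or $\beta\ge\delta$.

*Proposition 9:* We have $\beta^2\succeq\delta\beta$, with a certificate supported on code bits.

*Proof:* Let $u'(w)=\mathbf 1[x(w)\ne0]$. Let each nonzero right vertex divide one unit of mass equally among its nonzero edges, of which there are at least $\sigma D$. Let $u(v)$ be the total mass on the edges at the left vertex $v$. Then $u(v)$ is determined by at most $D$ blocks, $0\le u(v)\le1/\sigma$, and both $u$ and $u'$ have mean $\beta$. In particular,

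$$\langle u,\Pi u'\rangle=\beta^2,\qquad\|u\|^2\preceq\beta/\sigma,\qquad\|u'\|^2=\beta.$$

If $u(v)>0$, then at least $(\delta+\sigma)D$ edges at $v$ are nonzero, so $(Au')(v)\ge\delta+\sigma$. By rules 1 and 2,

$$(\delta+\sigma)\beta\preceq\langle u,Au'\rangle.$$

Applying Lemma 8 to $u+u'$ and to $u-u'$, and subtracting, gives

$$\langle u,Au'\rangle-\beta^2\preceq\frac{3\lambda}2\big(\|u\|^2+\|u'\|^2\big)\preceq\frac{3\lambda}\sigma\beta\preceq\sigma\beta.$$

Combining the last two displays proves the claim. □

### C. Sampling a Codeword

Let $z_m(x)$ be the probability that $x$ vanishes on all blocks of an $m$-sample, and let $Z_m=z_m^{10}$. Thus $Z_m$ is the probability that $x$ vanishes on ten independent $m$-samples. For $m\le K$, rules 1 and 2 give

$$0\preceq Z_m\preceq1,\qquad1-Z_m\preceq10m\beta.\tag{6}$$

We abbreviate $Z_K$ to $Z$.

*Lemma 10:* For $m\le K$, we have

$$Z_m\beta\preceq\Big(\frac2{\delta m}\Big)^{10}\beta.\tag{7}$$

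Furthermore,

$$1-Z\preceq(1/\delta+\sigma)\beta.\tag{8}$$

Both certificates are supported on code bits.

*Proof:* Let $S$ and $S'$ be independent $m$-samples, and let $\beta_S$ be the fraction of entries of $S$ at which $x$ has a nonzero block. Pairwise independence gives $\mathbb E\beta_S^2=\beta^2+\beta(1-\beta)/m$. Using Proposition 9,

$$\delta z_m\beta\preceq z_m\beta^2\preceq\mathbb E\big[\mathbf 1[\beta_S=0]\,\beta_{S'}^2\big]\preceq\mathbb E(\beta_S-\beta_{S'})^2=\frac{2\beta(1-\beta)}m\preceq\frac{2\beta}m.$$

The third step is rule 1, applied to each pair $(S,S')$. Applying the resulting inequality ten times gives (7).

By (5)–(7), for $m\le K/2$,

$$Z_m-Z_{2m}\preceq Z_m(1-Z_{2m})\preceq20m\Big(\frac2{\delta m}\Big)^{10}\beta.$$

Sum over $m=m_0,2m_0,\dots,K/2$, where $m_0$ is a sufficiently large constant power of two. This gives

$$Z_{m_0}-Z\preceq\sigma\beta/2.$$

Next, Proposition 9 says that $\beta(1-\beta)\preceq(1-\delta)\beta$. Hence $\beta(1-\beta)^j\preceq(1-\delta)^j\beta$ for each constant $j$. For a sufficiently large constant $j_0$, (5) and (6) now give

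$$(1-\beta)^{j_0}-Z_{m_0}\preceq10m_0\,\beta(1-\beta)^{j_0}\preceq\sigma\beta/2.$$

Finally,

$$1-(1-\beta)^{j_0}=\sum_{j=0}^{j_0-1}\beta(1-\beta)^j\preceq\beta/\delta.$$

Adding the last three displays proves (8). □

### D. From One Nonzero Bit to a Nonzero Sample

This is where the hidden bits are used. Set $\eta=1/\log^2n$.

*Lemma 11:* For every $v\in G$, we have $Z(x)\preceq\mathbf 1[x(v)=0]+\eta$.

*Proof:* Define $\beta(y)$ and $Z(y)$ for words over $\mathbb F_q$ as for binary words. Any $O(K)$ blocks of the words $y_l$ are determined by $O(K\log q)=O(\log n)$ bits of $\mathcal H$, so rule 1 applies to them. In particular, (6) holds for each $y_l$.

Fix a seed and a level $l$. Let $y^{(1)},\dots,y^{(\log q)}$ be the components of $y_l$ in a basis of $\mathbb F_q$ over $\mathbb F_2$. Each is a codeword of $\mathcal C$ whose coordinates are bits of $\mathcal H$, so it may be substituted for $x$ in the certificate for (7). We also have $\beta(y_l)\preceq\sum_i\beta(y^{(i)})$ and $Z(y_l)\preceq Z(y^{(i)})$. Therefore,

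$$Z(y_l)\beta(y_l)\preceq\sum_iZ(y^{(i)})\beta(y^{(i)})\preceq\Big(\frac2{\delta K}\Big)^{10}\log q.$$

By (4), $\beta(y_l)\preceq2\beta(y_{l-1})$. Together with (5) and (6), this gives

$$Z(y_{l-1})-Z(y_l)\preceq20K\,Z(y_{l-1})\beta(y_{l-1})\preceq20K\Big(\frac2{\delta K}\Big)^{10}\log q.$$

The sum of the right side over all $L$ levels is $O((\log n)^{-7/2}\log\log n)$, which is less than $\eta/2$. The first entry of a sample is uniform, so

$$Z(x)\preceq Z(y_L)+\eta/2\preceq\mathbb E_w\mathbf 1[y_L(w)=0]+\eta/2.\tag{9}$$

Now fix $w$, and let the seed be uniformly random. Write $v=g_1^{e_1}\cdots g_L^{e_L}w$, and set

$$w_j=g_{js+1}^{e_{js+1}}\cdots g_L^{e_L}w,$$

so that $w_0=v$ and $w_{L/s}=w$.

Fix $\zeta_1,\dots,\zeta_{j-1}$. Unrolling $s$ steps of (4) expresses $y_{js}(w_j)$ as a polynomial in $\zeta_j$ of degree less than $K$. Each of its $K$ coefficients is a single block of $y_{(j-1)s}$, and one of them is $y_{(j-1)s}(w_{j-1})$. If that block is nonzero, the polynomial has fewer than $K$ roots. Hence

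$$\mathbb E_{\zeta_j}\mathbf 1[y_{js}(w_j)=0]\preceq\mathbf 1[y_{(j-1)s}(w_{j-1})=0]+K/q.$$

Rule 1 applies because both sides are determined by the $K$ coefficients. Averaging over $\zeta_1,\dots,\zeta_{j-1}$ and chaining over $j$ gives

$$\mathbb E_\zeta\mathbf 1[y_L(w)=0]\preceq\mathbf 1[x(v)=0]+LK/q.$$

Here $LK/q=O((\log n)^{-5/2})$ is less than $\eta/2$. Average this inequality over $w$, average (9) over the $n^{O(1)}$ seeds, and combine the two. □

*Proposition 12:* For every $h\in\mathcal H$, we have $hZ\preceq\eta h$.

*Proof:* If $h$ is the sum modulo 2 of $h'$ and $h''$, then $h=hh'+hh''$ as real functions. Apply this identity recursively to $h'$ and $h''$, down to level 0. It expresses $h$ as a sum of at most $2^L=n^{O(1)}$ products $P$. Each is a product of at most $L+1$ bits of $\mathcal H$, one of which has level 0.

Each $P$ that is not identically zero therefore has a factor that is a code bit in some block $x(v)$. For this $v$, we have $P\cdot\mathbf 1[x(v)=0]=0$. Multiplying Lemma 11 by $P$ gives $PZ\preceq\eta P$. Now sum over $P$. □

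## VI. The Factor Graph

### A. Construction

Let $\mathcal X$ be the collection of the following subsets of $\mathcal H$:

- the supports in the certificate for (8);
- the supports in the certificates of Proposition 12, for all $h\in\mathcal H$;
- the code bits of each block, and of each defining constraint of $\mathcal C$.

A *probe* is the set of code bits in the blocks selected by ten independent $K$-samples. Let $J=\lceil1/\sigma\rceil$. A *local space* is a subspace of $\mathcal C^*$ of the form

$$V=\mathrm{span}(X\cup S_1\cup\dots\cup S_J),\tag{10}$$

where $X\in\mathcal X$ and $S_1,\dots,S_J$ are possible probes. There are $n^{O(1)}$ local spaces. Each spanning set in (10) has at most $W=O(\log n)$ elements, all in $\mathcal H$. Note that $\eta W=o(1)$.

Label visible node $i$ by the functional $x\mapsto x_i$. Add one hidden node for every other nonzero functional that lies in a local space, labeled by that functional. For each local space $V$, add a constraint node adjacent to all nodes $u$ whose labels $a_u$ lie in $V$, with local code

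$$\{(a_u(x))_{u:\,a_u\in V}:x\in\mathcal C\}.$$

This code lists all nonzero linear functions of $\dim V$ bits. So it is a simplex code with $|V|\le2^W$ codewords, apart from any repeated or zero labels among the visible nodes.

The graph has size $n^{O(1)}$. Every codeword extends to a valid assignment, and the visible part of a valid assignment satisfies each defining constraint of $\mathcal C$. Thus the graph realizes $\mathcal C$. The supports in $\mathcal X$ can be listed in polynomial time by following the proofs in Section V and the Appendix, using Lemma 7. The labels and local codes are then computed from a generator matrix of $\mathcal C$.

### B. Proof of Theorem 5

Let $(f,\omega)\in Q$. Nodes with the same label $a$ have the same value, which we write as $f_a$. For the zero functional, $f_a=0$. The characters $(-1)^a$, $a\in\mathcal C^*$, are linearly independent functions on $\mathcal C$. We may therefore define a linear map $\widetilde{\mathbb E}$ by

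$$\widetilde{\mathbb E}\,(-1)^a=1-2f_a\qquad\text{for every $a$ that lies in a local space.}$$

A function determined by a local space $V$ is a linear combination of the characters $(-1)^a$ with $a\in V$. On such functions, $\widetilde{\mathbb E}$ is the expectation under the local distribution $\omega_V$. So $\widetilde{\mathbb E}$ preserves every inequality determined by one local space. By the choice of $\mathcal X$, it also preserves (8) and the inequalities of Proposition 12.

For a set $U$ of functionals, let $\chi_U(x)$ be 1 if some member of $U$ is nonzero at $x$, and 0 otherwise. For a random probe $S$, we have $\mathbb E_S\chi_S=1-Z$. Set $\rho=\widetilde{\mathbb E}(1-Z)$. Every nonzero block has weight at least $\delta_0n_0$, so (8) gives

$$\rho\le(1/\delta+\sigma)\,\widetilde{\mathbb E}\beta\le\frac{1/\delta+\sigma}{\delta_0\,n}\sum_{i=1}^nf_i.\tag{11}$$

*Claim 13:* Every local space $V$ satisfies $(1-1/J)(1-\eta W)\,\widetilde{\mathbb E}\chi_V\le\rho$.

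*Proof:* Write $V$ as in (10), and let $U_j=X\cup\bigcup_{i\ne j}S_i$. For any probe $S$, the set $U_j\cup S$ spans a local space, and

$$\chi_{U_j}\le\chi_S+\sum_{h\in U_j}h\,(1-\chi_S).$$

Apply $\widetilde{\mathbb E}$, average over $S$, and use Proposition 12. Since $h\le\chi_{U_j}$ for $h\in U_j$,

$$\widetilde{\mathbb E}\chi_{U_j}\le\rho+\sum_{h\in U_j}\widetilde{\mathbb E}[hZ]\le\rho+\eta\sum_{h\in U_j}\widetilde{\mathbb E}h\le\rho+\eta W\,\widetilde{\mathbb E}\chi_{U_j}.$$

Thus $(1-\eta W)\widetilde{\mathbb E}\chi_{U_j}\le\rho$ for each $j$.

Any two of the sets $U_j$ together span $V$. So when $\chi_V=1$, at most one of the $\chi_{U_j}$ is zero. Hence $(J-1)\chi_V\le\sum_j\chi_{U_j}$, and applying $\widetilde{\mathbb E}$ proves the claim. □

Now suppose that the visible part of $f$ is a nonzero vertex of $\overline Q$. If every $\omega_V$ gave positive probability to the zero word, we could multiply all other probabilities by a common factor slightly above 1, and take the excess from the zero words. The visible part of $f$ would then lie strictly between 0 and another point of $\overline Q$, which is impossible for a vertex. So some local space has $\widetilde{\mathbb E}\chi_V=1$. By Claim 13 and (11),

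$$\frac1n\sum_{i=1}^nf_i\ge\frac{(1-\sigma)(1-\eta W)\,\delta_0}{1/\delta+\sigma}.$$

As $\sigma\to0$, the quantity $(1-\sigma)\delta_0/(1/\delta+\sigma)$ tends to $\delta_Z(R)$. Choose $\sigma$ so that it exceeds $\delta_Z(R)-\epsilon/2$. Since $\eta W\to0$, the theorem follows for all sufficiently large primes $p$. □

## VII. Discussion

At positive rate, linear fractional distance is out of reach for every Tanner graph, but is attained by polynomial-size factor graphs with simplex constraints. A parity check of degree three is the simplex code of dimension two, so the two results lie on one scale. Theorem 3 shows that the dimension of the simplex constraints must be at least $\log\log\log n-O(1)$, and Theorem 5 shows that $O(\log n)$ suffices. We do not know the correct order.

It is also open whether the size can be reduced to $n^{1+o(1)}$, and whether hidden nodes are necessary once local codes of polynomial size are allowed. Finally, our proof uses both the identity (2) and the symmetry (3), and says nothing about random LDPC codes. It would be interesting to know whether those codes have any polynomial-size factor graph with linear fractional distance.

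## Appendix
## Proving Lemma 8

Throughout, $u$ is as in Lemma 8, and all supports consist of code bits. We first show that a square with bounded coefficient sums can be certified up to a small loss.

*Lemma 14:* Let $B$ be a rational matrix indexed by $G$ in which the absolute values in each row and each column sum to at most $c$. For $2\le m=O(\log n)$,

$$\|Bu\|^2\succeq-\frac{c^2}{m-1}\|u\|^2.$$

*Proof:* Let $c_v=\sum_w|B_{vw}|$. Rows with $c_v=0$ contribute nothing. For any other row $v$, use Lemma 7 to draw pairwise independent $w_1,\dots,w_m$ with law $|B_{vw}|/c_v$. The variables

$$Y_j=c_v\,\mathrm{sign}(B_{vw_j})\,u(w_j)$$

have mean $(Bu)(v)$. For each outcome of the draw, their average is determined by $O(m)$ code bits. Therefore,

$$0\preceq\mathbb E\Big(\frac1m\sum_jY_j\Big)^2=\frac{m-1}m(Bu)(v)^2+\frac{c_v}m\sum_w|B_{vw}|\,u(w)^2.$$

Average over $v$, and use $\sum_vc_v|B_{vw}|\le c^2$ and $u(w)^2\succeq0$. □

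*Proof of Lemma 8:* We have $A-\Pi=(\nu^t-\Pi)^2$, and $\nu^t-\Pi$ is symmetric. The lower bound follows from Lemma 14 with $c=2$ and $m$ a large constant.

For the upper bound, multiply (2) by $\sum_{j=0}^{t-1}\kappa^{t-1-j}\mu^j$ and by $\sum_{l=0}^{T-1}\mu^l$. Since $\nu=\nu^*$ commutes with the left side of (2), we obtain

$$(\lambda-A)(1-\mu^T)=\sum_{j=0}^{t-1}\sum_{l=0}^{T-1}\sum_i\kappa^{t-1-j}\,(\xi_i\nu^{j+l})^*(\xi_i\nu^{j+l}).\tag{12}$$

Set $E=(\lambda-A)(\mu^T-\Pi)$. Using $A\Pi=\Pi$, we have

$$\lambda-(A-\Pi)=(\lambda-A)(1-\mu^T)+\lambda\,\Pi^*\Pi+E.\tag{13}$$

By (12), the first two terms on the right of (13) form a combination of $O(\log n)$ matrices $B^*B$, with coefficients in $[0,1]$. Each $B$ is either $\Pi$, or one of the fixed elements $\xi_i$ times a doubly stochastic matrix. So its absolute row and column sums are bounded by a constant independent of $n$. Apply Lemma 14 to each $B$, with $m$ a sufficiently large constant multiple of $\log n$. The quadratic form of these two terms is then $\succeq-\lambda\|u\|^2$.

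The operator $E$ vanishes on the constants, and has norm at most $\lambda\kappa^T\le\lambda/|G|$ on their orthogonal complement. So its entries are at most $\lambda/|G|$ in absolute value. Summing the inequalities

$$E_{vw}\,u(v)u(w)\succeq-\frac\lambda{2|G|}\big(u(v)^2+u(w)^2\big)$$

over $v,w$ and dividing by $|G|$ gives $\langle u,Eu\rangle\succeq-\lambda\|u\|^2$. Therefore (13) yields

$$\lambda\|u\|^2-\langle u,(A-\Pi)u\rangle\succeq-2\lambda\|u\|^2,$$

which is the upper bound. □

## References

[1] J. Feldman, M. J. Wainwright, and D. R. Karger, "Using linear programming to decode binary linear codes," *IEEE Trans. Inf. Theory*, vol. 51, no. 3, pp. 954–972, 2005.

[2] J. Feldman, "Decoding error-correcting codes via linear programming," Ph.D. dissertation, MIT, 2003.

[3] R. Koetter and P. O. Vontobel, "Graph-covers and iterative decoding of finite length codes," in *Proc. 3rd Int. Symp. Turbo Codes*, 2003, pp. 75–82.

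[4] G. D. Forney Jr., "Codes on graphs: Normal realizations," *IEEE Trans. Inf. Theory*, vol. 47, no. 2, 2001.

[5] R. M. Tanner, "A recursive approach to low complexity codes," *IEEE Trans. Inf. Theory*, vol. 27, no. 5, pp. 533–547, 1981.

[6] J. Feldman, T. Malkin, R. A. Servedio, C. Stein, and M. J. Wainwright, "LP decoding corrects a constant fraction of errors," *IEEE Trans. Inf. Theory*, vol. 53, no. 1, 2007.

[7] J. Feldman and C. Stein, "LP decoding achieves capacity," in *Proc. SODA*, 2005.

[8] L. Bazzi and H. Audah, "Impact of redundant checks on the LP decoding thresholds of LDPC codes," arXiv:1411.7554.

[9] J. Zumbrägel, V. Skachek, and M. F. Flanagan, "On the pseudocodeword redundancy of binary linear codes," arXiv:1103.3641.

[10] D. Burshtein and I. Goldenberg, "Improved linear programming decoding of LDPC codes and bounds on the minimum and fractional distance," arXiv:1012.1425.

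[11] S. Kopparty, O. Meir, N. Ron-Zewi, and S. Saraf, "High-rate locally correctable and locally testable codes with sub-polynomial query complexity," *J. ACM*, vol. 64, no. 2, 2017.

[12] F. G. Jeronimo, S. Srivastava, and M. Tulsiani, "List decoding of Tanner and expander amplified codes from distance certificates," arXiv:2311.02263.

[13] J. Katz and L. Trevisan, "On the efficiency of local decoding procedures for error-correcting codes," in *Proc. STOC*, 2000.

[14] M. Deza and H. Maehara, "Metric transforms and Euclidean embeddings," *Trans. Amer. Math. Soc.*, vol. 317, 1990.

[15] R. M. Roth and V. Skachek, "Improved nearly-MDS expander codes," arXiv:cs/0601090.

[16] A. Barg and G. Zémor, "Distance properties of expander codes," arXiv:cs/0409010.

[17] T. Kaufman and A. Wigderson, "Symmetric LDPC codes and local testing," *Combinatorica*, vol. 36, 2016.

[18] G. A. Margulis, "Explicit constructions of concentrators," *Probl. Inf. Transm.*, vol. 9, no. 4, 1973.

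[19] H. D. Sherali and W. P. Adams, "A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems," *SIAM J. Discrete Math.*, vol. 3, pp. 411–430, 1990.

[20] M. Charikar, K. Makarychev, and Y. Makarychev, "Integrality gaps for Sherali–Adams relaxations," in *Proc. STOC*, 2009.

[21] N. Ozawa, "Noncommutative real algebraic geometry of Kazhdan's property (T)," *J. Inst. Math. Jussieu*, vol. 15, 2016; arXiv:1312.5431.

[22] R. O'Donnell and T. Schramm, "Sherali–Adams strikes back," arXiv:1812.09967.

[23] C. Lund, L. Fortnow, H. Karloff, and N. Nisan, "Algebraic methods for interactive proof systems," *J. ACM*, vol. 39, no. 4, 1992.

[24] V. M. Kumar and G. Mon, "Relaxed local correctability from local testing," in *Proc. STOC*, 2024.

[25] B. Bekka, P. de la Harpe, and A. Valette, *Kazhdan's Property (T)*. Cambridge, U.K.: Cambridge Univ. Press, 2008.

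[26] B. Chor and O. Goldreich, "On the power of two-point based sampling," *J. Complexity*, vol. 5, 1989.
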